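# SloTh-SGD: Slow Query Points Attain the Optimal Bit Complexity of Linear Speedup

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many bits $M$ machines must upload to minimize the average of their smooth convex objectives from noisy gradients, $M$ times faster than one machine. Let $d$ be the dimension and $\kappa=LB^2/\varepsilon$, where $L$ is the smoothness, $B$ bounds the norm of a minimizer, and $\varepsilon$ is the accuracy. Accelerated Minibatch-SGD uploads about $Md\sqrt\kappa$ bits. We show that in high dimension, whenever noise dominates the running time of Minibatch-SGD, the optimal number is
$$\tilde\Theta\big(d\,(M+\sqrt{M\kappa})\big).$$
So for $M\ge\kappa$, each machine uploads only $\tilde O(d)$ bits during the entire run. Our algorithm combines slowly changing query points with compression noise that acts as a heat bath. Our lower bound covers all randomized protocols, even with exact gradients and unlimited local computation.

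## 1 Introduction

In federated learning, $M$ machines train one model on data that never leaves them. The hope is a *linear speedup*: a running time $M$ times shorter than that of a single machine. The price is communication, and uploads are typically its most expensive part.

Two families of methods try to lower this price. Local-update methods communicate less often, and compression methods send shorter messages. Dahan and Levy [1] showed that local updates with slow query points improve on Minibatch-SGD in heterogeneous Stochastic Convex Optimization (SCO). They asked whether any method can beat *Accelerated* Minibatch-SGD [2, 3].

If communication is measured in rounds, the answer is negative up to logarithmic factors [4, 5]. Round lower bounds, however, allow messages of any length. They do not determine how much information the machines must send.

We determine this quantity up to logarithmic factors (Table 1).

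* Our algorithm, Slow Thermal SGD (SloTh-SGD), obtains a linear speedup with $\tilde O(d(M+\sqrt{M\kappa}))$ bits. This improves on Accelerated Minibatch-SGD by a factor of $\sqrt{\min\{M,\kappa\}}$.
* In high dimension every protocol needs $\tilde\Omega(d(M+\sqrt{M\kappa}))$ bits, even without noise or a time limit.

Thus averaging out the noise of all $M$ machines costs essentially no communication beyond that of the noiseless problem.

**Table 1.** Communication for linear speedup in heterogeneous SCO when $\sigma^2B^2/(M\varepsilon^2)\ge\kappa$, where $\sigma^2$ is the gradient variance. Logarithms are omitted, and a full vector counts as $d$ bits.

| Method | Rounds | Bits uploaded by all machines |
|---|---|---|
| Minibatch-SGD [2] | $\kappa$ | $Md\kappa$ |
| SLowcal-SGD [1] | at least $\sqrt\kappa$ | at least $Md\sqrt\kappa$ |
| Accelerated Minibatch-SGD [2, 3] | $\sqrt\kappa$ | $Md\sqrt\kappa$ |
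| **SloTh-SGD** (Theorem 2) | $\kappa$ | $d(M+\sqrt{M\kappa})$ |
| **Lower bound**, all protocols (Theorem 3) | any | $d(M+\sqrt{M\kappa})$ |

The saving comes with more rounds, each carrying short messages. Theorem 2 gives a tradeoff between the two. We use shared randomness and do not charge for computation or for the server's broadcasts. In our algorithm the server only needs to broadcast the bits it receives.

**Related Work.** With exact gradients, $\tilde O(M+\sqrt{M\kappa})$ component gradients suffice [6], and this query count is optimal [7]. Unbiased compression achieves the corresponding saving, which is optimal among span-based methods using such compressors [8, 9]. Under gradient noise, however, sampling machines or coordinates inflates the variance and loses the linear speedup. Error-compensated compression keeps the speedup, but its round count grows with the compression ratio [10]. Wang, Wang and Srebro [11] pose linear speedup with low communication as an open problem. They make progress for homogeneous data with convex sample losses that can be queried repeatedly.

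Bit lower bounds for convex optimization go back to Tsitsiklis and Luo [12]. For $M$ machines, bounds of order $Md$, up to logarithms, are known for quadratics and for mean estimation [13, 14]. Arjevani and Shamir [15] prove round lower bounds for a structured class of algorithms and ask for assumption-free ones. Tyurin [16] proves lower bounds for nonconvex problems and random sparsifiers.

Our algorithm borrows slow query points from [17, 1] and multiple momentum buffers from [18]. Its correlated noise resembles that of private continual counting [19]. Compression with exactly Gaussian error has been used as Langevin noise in [20]. Our analysis splits relative entropy into energy and entropy as in [21], and adds a position–velocity corrector as in the theory of hypocoercivity (see [22]). Our lower bound combines Nesterov's tridiagonal chain [23] with the "cleanup" martingale technique of Girish, Sinha, Tal and Wu [24].

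## 2 Setting: Parallel Stochastic Optimization with Counted Bits

There are $M\ge2$ machines, and the objective is $f=\frac1M\sum_{i\in[M]}f_i$ on $\mathbb R^d$.

**General Protocol.** In each of $T$ time steps, every machine may query one stochastic gradient of its own function. Between steps, machines write bits on a public *board*. The board and the shared randomness determine who writes next. Each bit may depend on everything its writer knows. The output $x_{\rm out}$ is a function of the board and the shared randomness. The *cost* is the expected number of bits written.

This includes parameter-server protocols with a free downlink, since the server knows only what has been uploaded. A protocol is *$\varepsilon$-accurate* if $\mathbf Ef(x_{\rm out})-\min f\le\varepsilon$. It has a *linear speedup* if, in addition, $T=\tilde O(\sigma^2B^2/(M\varepsilon^2))$.

**Assumptions.** Each $f_i$ is convex and $L$-smooth. A query of machine $i$ at $x$ uses a fresh sample and returns an unbiased estimate of $\nabla f_i(x)$ with variance at most $\sigma^2$. The function $f$ has a minimizer $w^*$ with
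$$\|w^*\|\le B,\qquad \frac1M\sum_i\|\nabla f_i(w^*)\|^2\le G_*^2 .$$

**Notation.** We write $[N]=\{0,\dots,N-1\}$ and $\kappa=LB^2/\varepsilon\ge1$. The letters $c,C$ denote positive absolute constants. The notation $\tilde O$ hides polylogarithmic factors in $M,\kappa,\sigma B/\varepsilon$ and $G_*B/\varepsilon$, but not in $d$. For sequences, $(a*g)_t=\sum_{r=1}^ta_{t-r}g_r$ and $(a*g)_0=0$. Inside a relative entropy $\mathrm{KL}$, a random variable stands for its law.

## 3 Our Approach

Section 3.1 gives a single-machine method that tolerates a large amount of suitably correlated Gaussian noise. Section 3.2 lets compression supply that noise.

### 3.1 Thermal SGD

Let $F$ be $1$-strongly convex and $\Lambda$-smooth, with minimizer $x^\circ$, and put $\Delta(x)=F(x)-F(x^\circ)$. Fix an integer $\ell\ge2$ and a noise level $s>0$, and set
$$\beta_k=1-2^{-k}\ \ (k\in[\ell]),\qquad \gamma=2^{1-\ell},\qquad \eta=(64\gamma)^2,\qquad h=2\ell\eta .$$
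Below, every $\zeta$ is a standard Gaussian vector, independent of everything generated before it.

Given a square-integrable point $x_{\rm in}$, initialize $x_0=x_{\rm in}+s\zeta$, $v^k_1=s\zeta^k_0$ and $x_1=x_0+\sum_kv_1^k$. For $t\ge1$, receive a gradient estimate $g_t$ at $x_t$ and update
$$v^k_{t+1}=\beta_k(v^k_t-\eta g_t)+s\sqrt{1-\beta_k^2}\,\zeta^k_t,\qquad x_{t+1}=x_t-hg_t+\sum_{k\in[\ell]}v^k_{t+1}.\tag{1}$$
Unrolling gives
$$x_t=x_{t-1}+n_t-(a*g)_{t-1},\qquad a_j=h\mathbf 1_{\{j=0\}}+\eta\sum_k\beta_k^{j+1}.\tag{2}$$
Here $(n_t)$ is a centered Gaussian process with $\mathbf E\,n_tn_r^\top=s^2\sum_k\beta_k^{|t-r|}I$, where $0^0=1$. We call it *thermal noise of level $s$*.

Since $a_j\le a_0\le3\ell\eta$, a gradient moves the query point very little in any one round. Its influence is spread over about $1/\gamma$ rounds.

**Theorem 1.** *Suppose $h\Lambda\le1/4$. Suppose the errors $\xi_t=g_t-\nabla F(x_t)$ satisfy $\mathbf E\|\xi_t\|^2\le\nu^2$ and $\mathbf E\langle\xi_t,\xi_r\rangle=0$ for $t\ne r$. Then for all $t\ge1$,*
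$$\mathbf E\Delta(x_t)\le C\Big(e^{-c\gamma t/\sqrt\ell}\,\mathbf E\Delta(x_0)+\ell^4\gamma\nu^2+\ell^2s^2d\Big(\frac1{\gamma^2}+\frac\Lambda\gamma\Big)\Big).$$

### 3.2 SloTh-SGD

The algorithm starts at $0$ and runs in stages, halving the target accuracy each time. Within a stage we rescale so that $B$ and the target both equal $1$, and we minimize $F=f+\frac12\|\cdot\|^2$. A stage has $R=J\omega$ rounds, divided into $J$ windows of length $\omega$. Appendix B gives the parameters.

**Algorithm 1: one stage of SloTh-SGD.**

1. Draw $x_0=x_{\rm in}+s\zeta$ using shared randomness. Each machine computes $\omega$ minibatch gradients of size $K$ at $x_0$. These form window $0$.
2. For $t=1,\dots,R$:
   * Machine $i$ conveys $m^i_t=n^i_t-(a*g^i)_{t-1}$, where the $n^i$ are independent thermal noises of level $s\sqrt M$.
   * Everyone computes $x_t=x_{t-1}+\frac1M\sum_im^i_t-(a*x)_{t-1}$.
   * Machine $i$ computes $g^i_t$, the mean of $K$ stochastic gradients at $x_t$.
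3. At the end of each window $j\ge0$, machine $i$ writes $\bar g^i_j$, the mean of its gradients in that window, rounded to $d^{-1/2}\mathbb Z^d$.
4. Output $x_R$.

The real vector $m^i_t$ is conveyed *exactly* with finitely many bits, by channel simulation [25]. The code uses the public forecast
$$\hat g^i_t=2\bar g^i_{j-1}-\bar g^i_{j-2}\quad\text{for $t$ in window $j\ge1$},\qquad \bar g^i_{-1}:=\bar g^i_0 .\tag{3}$$
The forecast affects only the number of bits, and not the law of the iterates.

#### 3.2.1 Guarantees & Intuition

**Theorem 2.** *Let $d\ge\kappa$ and $1\le\rho\le\min\{M,\sqrt\kappa\}$. With suitable parameters, SloTh-SGD is $\varepsilon$-accurate, uses $\tilde O(\kappa/\rho)$ rounds, and has*
$$T=\tilde O\Big(\frac{\sigma^2B^2}{M\varepsilon^2}+\frac\kappa\rho\Big),\qquad \text{cost}=\tilde O\Big(d\big(\rho M+\sqrt{\rho M\kappa}\big)\Big).$$

**Theorem 3.** *For every $M\ge2$ and $\kappa\ge C$ there is $d_0$ such that the following holds for all $d\ge d_0$. Suppose a protocol is $\varepsilon$-accurate on all instances with $\sigma=0$ and $G_*=\sqrt M LB$. Then on some quadratic instance its cost is at least*
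$$c\,d\Big(M+\frac{\sqrt{M\kappa}}{\ln(2M)}\Big).$$
*This holds even if every machine knows its function completely.*

For $\rho=1$ the two bounds match up to logarithms. The speedup is then linear whenever $\sigma^2B^2/(M\varepsilon^2)\ge\kappa$.

For example, take $\sigma=L=B=1$ and $\varepsilon\approx1/\sqrt{MT}$. Accelerated Minibatch-SGD has a linear speedup for $M\le T^3$, with $(MT)^{1/4}$ vectors per machine. Up to logarithms, SloTh-SGD needs the equivalent of $(T/M)^{1/4}$ vectors when $M\le T$. For $T\le M\le T^3$, the choice $\rho=\sqrt{M/T}$ gives $\sqrt{M/T}$ vectors. The gain is polynomial for every $M=T^p$ with $0<p<3$.

**Intuition.** Thermal noise has comparable strength on every time scale. So does the footprint that a machine's sampling errors leave in its messages. Describing that footprint through the noise takes about $d$ bits per scale, and there are only $\ell$ scales.

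A standard analysis would charge the injected noise in every round, and the total would be far too large. But each buffer in (1) pairs its noise with exactly the friction that preserves $N(0,s^2I)$. The noise therefore adds entropy along with energy, and it does not increase the relative entropy to the Gibbs measure.

### 3.3 Proof Sketch for Theorems 1–3

For Theorem 1 we rewrite the gradient errors as small shifts of the Gaussian noises, spread across the buffers. Hypercontractivity bounds the resulting increase in relative entropy. For Theorem 2, the same shifts bound the code length.

For Theorem 3 each machine holds a random projection of rank $d/M$. The minimizer is spread along a Krylov chain of length about $\sqrt{\kappa/M}$. We represent the public knowledge of the chain by martingales, and show that it advances by $O(\ln 2M)$ links per $Md$ bits. Appendices A–C give the full proofs.

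## 4 Conclusion

We have determined, up to logarithms, the upload cost of linear speedup for high-dimensional heterogeneous SCO in the noise-dominated regime. Three questions remain.

**(a)** Can the optimal cost be attained in $\tilde O(\sqrt\kappa)$ rounds? We do not know whether Theorem 2 is tight for $\rho\gg1$.

**(b)** Does Theorem 3 hold with $d_0$ polynomial in $M$ and $\kappa$? Our proof is asymptotic in $d$.

**(c)** Can a simple scalar quantizer replace channel simulation?

## A Proof of Theorem 1

Write $\nabla_t=\nabla F(x_t)$ and $\Theta=s^2d$. We use the Donsker–Varadhan formula
$$\mathrm{KL}(P\|Q)=\sup_\psi\{\mathbf E_P\psi-\ln\mathbf E_Qe^\psi\},\tag{DV}$$
together with two lemmas that are proved below.

**Lemma 1.** *There are nonnegative unimodal sequences $(c^k_j)_{j\ge0}$, $k\in[\ell]$, such that*
$$a_j=\sum_k\sum_{r=0}^j\beta_k^{j-r}c^k_r,\qquad \|c^k\|_1\le a_0,\qquad\|c^k\|_\infty\le2^{-k}a_0 .$$

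**Lemma 2.** *Let $\varphi=N(0,s^2I)$ and $0\le\beta<1$. If $\zeta$ is a standard Gaussian independent of $(v,u)$, then*
$$\mathrm{KL}\big(\beta v+u+s\sqrt{1-\beta^2}\,\zeta\,\big\|\,\varphi\big)\le\beta\,\mathrm{KL}(v\|\varphi)+\frac{\mathbf E\|u\|^2}{2s^2(1-\beta)} .$$

**Moving the errors into the noise.** Put $u^k=-c^k*\xi$. The errors are uncorrelated and $\|c^k\|_2^2\le2^{-k}a_0^2$, so
$$\sum_k2^k\,\mathbf E\|u^k_t\|^2\le\mathcal C:=\ell a_0^2\nu^2 .$$
For the rest of this proof we redefine the buffers. They keep their initial values and evolve by
$$\hat v^k_t=v^k_t-\eta\nabla_t,\qquad v^k_{t+1}=\beta_k\hat v^k_t+u^k_t+s\sqrt{1-\beta_k^2}\,\zeta^k_t .$$
Set $y_1=x_0$ and $y_{t+1}=x_t-h\nabla_t$. By Lemma 1, the shifts contribute exactly $-(a*\xi)_t$ to $\sum_kv^k_{t+1}$. Hence (2) gives $x_t=y_t+\sum_kv^k_t$ for the original iterates.

Let $z_t=(y_t,v_t)$ and $\hat z_t=(y_{t+1},\hat v_t)$. Define
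$$U(y,v)=\eta\Delta(y)+\tfrac12\sum_k\|v^k\|^2,\qquad \mu\propto e^{-U/s^2},$$
$$\mathcal H(z)=s^2\mathrm{KL}(z\|\mu)=\mathbf EU(z)-s^2\mathrm{Ent}(z)+s^2\ln\!\int e^{-U/s^2},$$
where $\mathrm{Ent}$ is differential entropy. Also put
$$E_t=\mathbf EU(z_t),\quad D_t=\eta\,\mathbf E\Delta(x_t),\quad Q_t=\mathbf E\|\hat v_t\|^2,\quad\Gamma_t=\ell\eta^2\,\mathbf E\|\nabla_t\|^2 .$$
These are finite by induction. The map $x\mapsto x-h\nabla F(x)$ is bi-Lipschitz, with Jacobian at least $(1-h\Lambda)^d$ almost everywhere.

**Comparing energy and relative entropy.** We claim that
$$\tfrac12E_t-(\ell+1)\Theta\le\mathcal H(z_t)\le E_t+\ell^2\Theta.\tag{4}$$
Let $z^\circ$ minimize $U$. Convexity gives $U(z^\circ+z/2)\le U(z^\circ+z)/2$, so $\mathbf E_\mu e^{U/(2s^2)}\le2^{(\ell+1)d}$. Now (DV) gives the lower bound.

For the upper bound, $x_{t-1}$ contains an independent $N(0,s^2I)$ summand. Given $y_t$, the buffers $v_t^k$ contain independent Gaussian summands of variance at least $2^{-k}s^2$ per coordinate. Therefore
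$$\mathrm{Ent}(z_t)\ge\tfrac d2\ln(2\pi s^2/4)+\sum_k\tfrac d2\ln(2\pi s^22^{-k}).$$
Strong convexity gives $\int e^{-U/s^2}\le(2\pi s^2)^{(\ell+1)d/2}\eta^{-d/2}$. Since $4/\eta\le4^\ell$, (4) follows.

**Bounding the gradient step.** Convexity and smoothness give
$$F(x_t)-F(y_t)\le\Big\langle\nabla_t,\sum_kv^k_t\Big\rangle,\qquad F(y_{t+1})\le F(x_t)-\tfrac h2\|\nabla_t\|^2 .$$
Expanding $\|\hat v_t\|^2$ then yields $\mathbf EU(\hat z_t)\le E_t-\Gamma_t/2$.

The map $z_t\mapsto\hat z_t$ consists of two volume-preserving shears followed by the gradient map. It lowers entropy by at most $2h\Lambda d$. Thus
$$\mathcal H(\hat z_t)\le\mathcal H(z_t)-\Gamma_t/2+2h\Lambda\Theta.\tag{5}$$

**Bounding the noise step.** Update the buffers one at a time. Apply Lemma 2 conditionally on the other components of the state, noting that $\mu$ is a product measure.

We have $1-\beta_k\ge\gamma$. The conditional relative entropy of $\hat v^k_t$ is at least its marginal one, and (DV) gives
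$$s^2\mathrm{KL}(\hat v^k_t\|\varphi)\ge\tfrac14\mathbf E\|\hat v_t^k\|^2-\Theta.$$
Therefore
$$\mathcal H(z_{t+1})\le\mathcal H(\hat z_t)-\gamma Q_t/4+\gamma\ell\Theta+\mathcal C.\tag{6}$$

**Bounding the corrector.** Let $W_t=\mathbf E\langle v_t^{\ell-1},y_t-x^\circ\rangle$. Strong convexity gives $|W_t|\le E_t/\sqrt\eta=E_t/(64\gamma)$. Moreover,
$$\begin{aligned}\mathbf E\langle\hat v^{\ell-1}_t,y_{t+1}-x^\circ\rangle
&=W_t+\mathbf E\Big\langle v_t^{\ell-1},\sum_kv^k_t\Big\rangle-h\mathbf E\langle\hat v^{\ell-1}_t,\nabla_t\rangle-\eta\mathbf E\langle\nabla_t,x_t-x^\circ\rangle\\
&\le W_t+3\sqrt\ell\,(Q_t+\Gamma_t)-D_t ,\end{aligned}$$
where we used $\mathbf E\|v_t\|^2\le2Q_t+2\Gamma_t$. Young's inequality gives
$$\mathbf E\langle u^{\ell-1}_t,y_{t+1}-x^\circ\rangle\le D_t/4+2\gamma\mathcal C/\eta.$$
Since $\beta_{\ell-1}=1-\gamma\ge\frac12$, we obtain
$$W_{t+1}\le(1-\gamma)W_t+3\sqrt\ell\,(Q_t+\Gamma_t)-D_t/4+2\gamma\mathcal C/\eta.\tag{7}$$

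**Combining the bounds.** Set $\lambda=\gamma/(16\sqrt\ell)$ and $\mathcal L_t=\mathcal H(z_t)+\lambda W_t+\ell^2\Theta$. By (4),
$$E_t/4\le\mathcal L_t\le2E_t+2\ell^2\Theta .$$
Adding (5), (6) and $\lambda$ times (7) gives
$$\mathcal L_{t+1}\le\mathcal L_t-\tfrac\lambda4(D_t+Q_t)+\lambda\gamma|W_t|+2\mathcal C+(2h\Lambda+\gamma\ell)\Theta .$$
Now $\gamma|W_t|\le\mathcal L_t/16$ and $E_{t+1}\le D_t+Q_t+\mathcal C+\ell\Theta$. Consequently,
$$(1+\tfrac\lambda8)\mathcal L_{t+1}\le(1+\tfrac\lambda{16})\mathcal L_t+C\big(\mathcal C+(h\Lambda+\lambda\ell^2)\Theta\big).$$
Iterating,
$$\mathcal L_{t+1}\le e^{-c\lambda t}\mathcal L_1+C\big(\mathcal C/\lambda+(h\Lambda/\lambda+\ell^2)\Theta\big).$$
Initially $\mathcal L_1\le2\eta\mathbf E\Delta(x_0)+3\ell^2\Theta$. Also
$$\Delta(y_{t+1})\ge\Delta(x_t)-h\|\nabla_t\|^2\ge\Delta(x_t)/2,$$
so $\mathbf E\Delta(x_t)\le8\mathcal L_{t+1}/\eta$. Substituting the parameters proves the theorem. ∎

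### A.1 Proof of Lemma 1

Write $a_j=\sum_k\alpha_k\beta_k^j$, where $\alpha_0=h$ and $\alpha_k=\eta\beta_k$ for $k\ge1$. Let $b_k=\sum_{i\ge k}\alpha_i\le a_0$. Summation by parts gives
$$a_j=b_0\beta_0^j+\sum_{k\ge1}b_k(\beta_k^j-\beta_{k-1}^j).$$
Moreover,
$$\beta_k^j-\beta_{k-1}^j=2^{-k}\sum_{r=1}^j\beta_k^{j-r}\beta_{k-1}^{r-1}.$$
Take $c^0_r=b_0\mathbf 1_{\{r=0\}}$, and $c^k_r=b_k2^{-k}\beta_{k-1}^{r-1}\mathbf 1_{\{r\ge1\}}$ for $k\ge1$. Summing the geometric series gives the stated bounds. ∎

### A.2 Proof of Lemma 2

For $\beta=0$ the claim follows from convexity of $\mathrm{KL}$. Otherwise put $p=1+\beta$, $q=1+1/\beta$, and $\mathcal T\phi(x)=\mathbf E\phi(\beta x+s\sqrt{1-\beta^2}\zeta)$. Nelson's theorem [26] states that
$$\|\mathcal T\phi\|_{L^q(\varphi)}\le\|\phi\|_{L^p(\varphi)}\quad\text{whenever }\beta^2(q-1)\le p-1.$$

Let $v'$ be the updated vector and let $\psi$ be bounded. Apply (DV) first conditionally on $(v,u)$ and then to $v$:
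$$\begin{aligned}\mathbf E\psi(v')&\le p\,\mathbf E\ln\mathcal Te^{\psi/p}(v)+\frac{p\,\mathbf E\|u\|^2}{2s^2(1-\beta^2)}\\
&\le\frac pq\mathrm{KL}(v\|\varphi)+p\ln\|\mathcal Te^{\psi/p}\|_{L^q(\varphi)}+\frac{\mathbf E\|u\|^2}{2s^2(1-\beta)} .\end{aligned}$$
The middle term is at most $\ln\mathbf E_\varphi e^\psi$, and $p/q=\beta$. Take the supremum over $\psi$. ∎

## B Proof of Theorem 2

**Reduction to one stage.** Use the targets $\varepsilon'=2^j\varepsilon$ for $j=\lfloor\log_2\kappa\rfloor,\dots,0$. The stage objective $F=f+\frac{\varepsilon'}{2B^2}\|\cdot\|^2$ satisfies
$$\min f\le\min F\le\min f+\varepsilon'/2.$$
It suffices that each stage reduces the expected gap in $F$ from $2\varepsilon'$ to $\varepsilon'/2$. Its output then has $\mathbf EF\le\min f+\varepsilon'$, which is a valid start for the next stage. The point $0$ is a valid start for the first stage.

Rescale a stage so that $B=\varepsilon'=1$. Let $\kappa\ge1$ now denote the rescaled smoothness, and replace $\rho$ by $\min\{\rho,\sqrt\kappa\}$. None of the claimed bounds increases under this replacement. There are $O(\ln2\kappa)$ stages, so it is enough to prove the bounds for one.

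**Parameters and accuracy.** Set $\Lambda=2\kappa$. Let $\ell\ge2$ be the least integer with $h\Lambda\le1/4$ and $\gamma\le\rho/\kappa$. Then $\ell=O(\ln2\kappa)$ and $1/\gamma=\tilde O(\kappa/\rho)$. For a small absolute constant $c_0$, choose
$$s^2=\frac{c_0\gamma^2}{\ell^2\rho d},\qquad K=1+\Big\lfloor\frac{\ell^4\gamma\sigma^2}{c_0M}\Big\rfloor,\qquad J=\Big\lceil\sqrt{\frac{\rho\kappa}M}\Big\rceil,\qquad\omega=\Big\lceil\frac{\sqrt\ell}{c_0\gamma J}\Big\rceil .$$
Because $\rho\le M$, we have $J\le1/\gamma$, and so $R=\Theta(\sqrt\ell/\gamma)$. The stage takes time at most $2RK=\tilde O(\kappa/\rho+\sigma^2/M)$.

The average of the $n^i$ is thermal noise of level $s$. Hence the iterates have the law of (2), with $g_t=x_t+\frac1M\sum_ig^i_t$ and $\nu^2=\sigma^2/(MK)$. Also $\mathbf E\Delta(x_0)\le2+\kappa s^2d\le3$. For small enough $c_0$, Theorem 1 gives
$$\mathbf E\Delta(x_R)\le\tfrac12,\qquad\max_{0\le t\le R}\mathbf E\Delta(x_t)\le C.\tag{8}$$

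**Code length.** For a vector sequence $p$, let $\|p\|^2=\sum_t\|p_t\|^2$. Define
$$\mathcal N(p)=\sum_k2^k\|c^k*p\|^2,$$
where the convolutions are restricted to $1\le t\le R$.

**Lemma 3.** *Machine $i$ can convey $m^i_1,\dots,m^i_R$ online, with exactly the prescribed law, using $O\big(R+\mathbf E\mathcal N(g^i-\hat g^i)/(Ms^2)\big)$ bits in expectation.*

Index window $0$ by $-\omega<t\le0$, with $x_t=x_0$ there. Decompose
$$g^i_t=\nabla f_i(x^\circ)+p^i_t+\xi^i_t,\qquad p^i_t=\nabla f_i(x_t)-\nabla f_i(x^\circ).$$
Let $\mathcal E$ be the linear map that subtracts from a sequence its forecast (3), computed without rounding. It annihilates constant sequences. Hence
$$g^i-\hat g^i=\mathcal E\xi^i+\mathcal Ep^i+r^i,$$
where the rounding term satisfies $\|r^i_t\|\le3$. Since $\sqrt{\mathcal N}$ is a seminorm, we may bound the three terms separately.

**Bounding the sampling noise.** A unit impulse has $\mathcal N\le\ell a_0^2$, and $\mathcal E$ maps it to a sequence of $\ell_1$-norm at most $4$. The $\xi^i_t$ are uncorrelated, so
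$$\mathbf E\mathcal N(\mathcal E\xi^i)\le32\,\ell a_0^2R\sigma^2/K.$$

**Bounding the drift.** Let $S_t=\sum_{r=1}^t(\mathcal Ep^i)_r$. At the end of window $j$ this sum telescopes to $\omega(\bar p_j-\bar p_{j-1})$, where $\bar p_j$ is the window mean of $p^i$.

Inside window $j$, it follows that $\|S_t\|$ is at most $C$ times the sum of $\|p^i_r\|$ over windows $\max\{j-2,0\},\dots,j$. Thus $\|S\|\le C\omega\|p^i\|$. Also $\|\mathcal Ep^i\|\le C\|p^i\|$.

By unimodality, $c^k$ extended by zero to negative indices has total variation at most $2^{1-k}a_0$. Apply Young's convolution inequality, either directly or after summation by parts:
$$2^k\|c^k*\mathcal Ep^i\|^2\le a_0^2\min\{2^k\|\mathcal Ep^i\|^2,\ 2^{2-k}\|S\|^2\}\le Ca_0^2\,\omega\|p^i\|^2 .$$
Convexity and smoothness of each $f_i$ give
$$\frac1M\sum_i\|p^i_t\|^2\le2\kappa\big(f(x_t)-f(x^\circ)-\langle\nabla f(x^\circ),x_t-x^\circ\rangle\big)\le2\kappa\Delta(x_t).$$
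With (8), we get $\frac1M\sum_i\mathbf E\mathcal N(\mathcal Ep^i)\le C\ell a_0^2R\omega\kappa$.

**Combining the bounds.** The rounding term has $\mathcal N(r^i)\le9\cdot2^\ell a_0^2R$. Since $\ell a_0^2R/s^2=\tilde O(\gamma\rho d)$, Lemma 3 bounds the cost of all messages $m^i_t$ by
$$\tilde O\Big(MR+\gamma\rho d\Big(\frac{\sigma^2}K+\omega\kappa+\frac1\gamma\Big)\Big)=\tilde O\Big(MR+\rho dM+\frac{\rho d\kappa}J\Big).$$

Next, $\|x^\circ\|\le1$ gives $\|\nabla f_i(x^\circ)\|\le\sqrt MG_*+2\kappa$. So $\mathbf E\|\bar g^i_j\|^2$ is bounded by a polynomial in $M,\kappa,\sigma,G_*$. By Jensen's inequality, coordinatewise Elias coding of $\bar g^i_j$ takes $\tilde O(d)$ bits in expectation. These messages cost $\tilde O(MJd)$ in total.

Finally, $d\ge\kappa$ gives $MR=\tilde O(Md)$. The choice of $J$ completes the proof. ∎

### B.1 Proof of Lemma 3

We use the Poisson functional representation [25]. Suppose a distribution $Q$ is public and a sender knows $P\ll Q$. Using shared randomness, the sender can select an index $N$ that identifies an exact sample from $P$, with
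$$\mathbf E\log_2N\le\mathrm{KL}(P\|Q)/\ln2+2.$$
Elias coding of $N$ therefore costs $O(1+\mathrm{KL}(P\|Q))$ bits in expectation.

Let $X_t=-(a*g^i)_{t-1}$ and $\hat X_t=-(a*\hat g^i)_{t-1}$. In round $t$, let $P_t$ be the Gaussian law of $X_t+n^i_t$ given the past noise values $n^i_r=m^i_r-X_r$. Let $Q_t$ be the same expression with $\hat X$ in place of $X$ throughout. Then $Q_t$ is public. Sampling from $P_t$ with fresh shared randomness produces the prescribed joint law.

The covariance $\Sigma$ of $n^i$ is positive definite because of buffer $0$. Its Cholesky factorization gives the identity
$$\sum_t\mathrm{KL}(P_t\|Q_t)=\tfrac12(X-\hat X)^\top\Sigma^{-1}(X-\hat X).$$
This quadratic form is the least squared norm of a shift of the underlying standard Gaussians that moves $n^i$ by $X-\hat X$. By Lemma 1, one such shift moves $\zeta^k_t$ by
$$-\frac{(c^k*(g^i-\hat g^i))_t}{s\sqrt{M(1-\beta_k^2)}}.$$
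Since $1-\beta_k^2\ge2^{-k}$, its squared norm is at most $\mathcal N(g^i-\hat g^i)/(Ms^2)$. ∎

## C Proof of Theorem 3

Throughout, $M$ and $\kappa$ are fixed and $d\to\infty$. Implicit constants in $O(\cdot)$ may depend on anything except $d$. The constants $c,C$ remain absolute.

**Reduction to deterministic protocols.** We draw the machines' inputs independently, so that the instance is admissible with probability $1-o(1)$. Let $\mathsf C$ be the worst-case expected cost. Truncate or pad the protocol to exactly $\tau=\lceil400\,\mathsf C\rceil$ bits. We may assume $\tau=O(d)$, since otherwise there is nothing to prove.

By Markov's inequality and averaging, we can fix all random seeds so that the following holds with probability at least $0.99$ over the inputs: the instance is admissible and the error is at most $400\varepsilon$. Let $x$ be the output projected onto the ball of radius $B$.

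The inputs consistent with a board $\Pi$ form a product set. So they are conditionally independent, and a message changes only its writer's conditional law. If $p_i$ is the probability of the $i$-th factor of this set, then $\prod_ip_i=\Pr(\Pi)$.

**The term $Md$.** Let $f_i(w)=\frac\mu2\|w-y_i\|^2$, with $y_i\sim N(0,\frac{MB^2}{2d}I)$ and $\mu=12800\,\varepsilon/B^2\le L$. The instance is admissible with probability $1-o(1)$, and $w^*=\frac1M\sum_iy_i$.

We have $\mathbf E\|w^*\|^2=B^2/2$, while the accuracy guarantee gives $\mathbf E\|x-w^*\|^2\le B^2/4$ for large $d$. Only one conditional mean moves with each bit, and martingale increments are orthogonal. Hence
$$\frac{B^2}4\le\mathbf E\big\|\mathbf E[w^*\mid\Pi]\big\|^2=\frac1{M^2}\sum_i\mathbf E\big\|\mathbf E[y_i\mid\Pi]\big\|^2\le\frac{B^2\tau}{Md}.$$
The last step uses $\|\mathbf E[y_i\mid\Pi]\|^2\le\frac{MB^2}d\ln\frac1{p_i}$, which follows from (DV). Thus $\tau\ge Md/4$.

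**The hard instance.** Put $m=\lfloor\sqrt{\kappa/M}/3000\rfloor$. By the previous paragraph we may assume that $m$ exceeds a large absolute constant. Rescale so that $B^2=3m$ and $\varepsilon=10^{-6}/(Mm)$. Then $L\ge3$. By ignoring a few coordinates, assume that $M$ divides $d$. Set
$$\alpha=\frac1M,\quad q=M-1,\quad\theta=1-\frac1m,\quad\lambda=\frac{(1-\theta)^2}\theta,\quad\beta=\frac Mq(1-\theta)+\lambda .$$
Fix a unit vector $b$. Machine $i$ holds a uniformly random orthogonal projection $P_i$ of rank $\alpha d$, and
$$f_i(w)=\tfrac12w^\top\Big(\frac MqP_i+\frac\lambda MI\Big)w-\frac\beta M\langle b,w\rangle .$$
Each $f_i$ is convex and $3$-smooth, and $f$ is $1/(Mm^2)$-strongly convex. With $H=\frac Mq\sum_iP_i$, the minimizer solves $(H+\lambda I)w^*=\beta b$.

Define $A_i=\frac Mq(\alpha I-P_i)$. Then
$$\mathbf EA_i=0,\qquad\|A_i\|\le1,\qquad A_i^2=\tfrac1qI+(\tfrac1q-1)A_i.\tag{9}$$
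A *word* is a sequence $v=i_1\cdots i_n$ of machines with no two equal neighbors. Write $A_v=A_{i_1}\cdots A_{i_n}$ and $u_n=\sum_{|v|=n}A_vb$, so that $u_0=b$. By (9),
$$Hu_0=\tfrac Mqu_0-u_1,\qquad Hu_1=2u_1-u_2-\tfrac Mqu_0,\qquad Hu_n=2u_n-u_{n+1}-u_{n-1}\ \ (n\ge2).\tag{10}$$

**Lemma 4.** *Let $\bar P$ be the conditional mean of $P_i$ on an event of probability $p>0$. Then*
$$\|\bar P-\alpha I\|_F^2\le\frac{16}d\ln\frac1p,\qquad\mathrm{tr}\,\bar P\ln(\bar P/\alpha)\le\frac{C\ln(2M)}d\ln\frac1p .$$
*Moreover, $\mathrm{Var}\langle X,P_i\rangle\le2\|X\|_F^2/d$ for every fixed matrix $X$.*

**Cleaning the protocol.** Call machine $i$ *clean* if, given the board, $\langle X,P_i\rangle$ has variance at most $d^{-1/2}$ whenever $\|X\|_F=1$. By Lemma 4 all machines start clean.

After each original bit we add the following messages. While the writer is not clean, it takes a violating $X$ determined by the board. It writes $\langle X,P_i\rangle$ rounded to the nearest multiple of $d^{-1/4}$, using $O(\ln d)$ bits. If the extra bits would exceed $d$ in total, the protocol halts and outputs $0$.

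Each extra message leaves variance at most $d^{-1/2}/4$ in direction $X$. It therefore raises $\sum_i\|\mathbf E[P_i\mid\text{board}]-\alpha I\|_F^2$ by at least $\frac34d^{-1/2}$ in conditional expectation. This sum is a submartingale, and by Lemma 4 its final expectation is $O(1)$. So there are $O(\sqrt d)$ extra messages in expectation, and the protocol halts with probability $o(1)$.

A *step* is one original bit together with its cleaning messages. Let $i_t$ be the writer in step $t$. After each step, either all machines are clean or all later steps are empty.

Let $\bar P_i(t)$ and $\bar A_i(t)$ be the conditional means after step $t$. Put $\Delta^i_t=\bar A_i(t)-\bar A_i(t-1)$, which vanishes for $i\ne i_t$. For each word define a martingale by
$$Z_\emptyset(t)=b,\qquad Z_{iv}(t)=\sum_{r\le t}\Delta^i_rZ_v(r-1).$$

There are at most $2^{\tau+d}$ boards, so $\frac1d\ln\frac1{\Pr(\Pi)}$ has $O(1)$ moments of every order. Apply Lemma 4 and the Burkholder–Davis–Gundy inequalities, whose constants in Hilbert space do not depend on the dimension. Induction on word length shows that each of
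$$\max_t\|\bar A_i(t)\|_F,\qquad\sum_t\|\Delta^i_t\|_F^2,\qquad\max_t\|Z_v(t)\|\tag{11}$$
has $O(1)$ moments of every order.

Call a quantity *negligible* if it tends to zero in probability, uniformly over $t$ when it depends on $t$. The next three lemmas are proved below.

**Lemma 5.** *Let $X_t$ (matrices with $d$ columns) and $Y_t\in\mathbb R^d$ be martingales on an interval of steps, with $\mathbf E\|X_t\|_F^2+\mathbf E\|Y_t\|^2=O(1)$. Then the partial sums of $X_{t-1}\Delta^i_tY_{t-1}$ are negligible, and so is $\sum_t\|X_{t-1}\Delta^i_tY_{t-1}\|^2$.*

**Lemma 6.** *(a) If the words $v,v'$ do not start with $i$, then $\bar A_i(t)Z_v(t)-Z_{iv}(t)$ and $\langle Z_{v'}(t),Z_{iv}(t)\rangle$ are negligible.*

*(b) For every word $v$ and every output $x$ with $\|x\|=O(1)$, the quantity $\langle x,A_vb-Z_v(\tau)\rangle$ is negligible.*

**Lemma 7.** *Let $Z_n=\sum_{|v|=n}Z_v$. For large $d$, with probability at least $0.8$,*
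$$\sum_{n\le2m}4^n\|Z_n(\tau)\|^2\le C\exp\Big(\frac{C\tau\ln(2M)}{Md}\Big).$$

**Locating the minimizer.** Apply Lemma 6(b) to the empty protocol with output $b$. It shows that $\langle b,A_vb\rangle$ is negligible for every nonempty word $v$. By (9) and induction on the common prefix,
$$\langle A_vb,A_{v'}b\rangle\to q^{-|v|}\mathbf 1_{\{v=v'\}}\quad\text{in probability}.$$
Thus the $u_n$ are asymptotically orthogonal, and $\|u_n\|^2\to M/q\in[1,2]$ for $n\ge1$. By (10),
$$(H+\lambda I)\sum_{n=0}^N\theta^nu_n=\beta b+\theta^N(\theta u_N-u_{N+1}).$$
Fix a sufficiently large $N\ge2m$. With probability $1-o(1)$, the minimizer $w^*$ lies within $10^{-3}$ of $\sum_{n\le N}\theta^nu_n$. In particular $\|w^*\|^2\le3m$ and $\|\nabla f_i(w^*)\|\le LB$, so the instance is admissible.

**Combining the bounds.** Let $y=\sum_{n=m+1}^{2m}u_n$. An error of at most $400\varepsilon$ implies $\|x-w^*\|\le\sqrt m/32$. Since $\theta^{2m}\ge1/16$, we get $\langle x,y\rangle\ge m/40$ with probability at least $0.9$.

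On the other hand, Lemmas 6(b) and 7 show that with probability at least $0.7$,
$$\langle x,y\rangle\le1+C\sqrt m\,2^{-m}\exp\Big(\frac{C\tau\ln(2M)}{Md}\Big).$$
These two events intersect. Hence $\tau\ge cMdm/\ln(2M)$, which proves the theorem. ∎

### C.1 Proof of Lemma 4

Realize $P_i$ as the projection onto the column span of a $d\times\alpha d$ standard Gaussian matrix $G$. Rotation invariance gives $\mathbf E[GG^\top\mid P_i]=dP_i$. Conditional expectation reduces variance, which proves the last claim.

For symmetric $X$ with $\|X\|\le\frac14$, Jensen's inequality gives
$$\mathbf Ee^{d\langle X,P_i\rangle}\le\det(I-2X)^{-\alpha d/2}\le e^{\alpha d(\mathrm{tr}X+2\|X\|_F^2)}.$$
By (DV), $\frac1d\ln\frac1p\ge\langle X,\bar P-\alpha I\rangle-2\alpha\|X\|_F^2$. Choosing $X=\frac14(\bar P-\alpha I)(\bar P+\alpha I)^{-1}$ yields
$$\sum_a\frac{(a-\alpha)^2}{a+\alpha}\le\frac8d\ln\frac1p,$$
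where $a\in[0,1]$ runs over the eigenvalues of $\bar P$. The first claim follows.

For the second, use $\mathrm{tr}\bar P=\alpha d$ and
$$a\ln\frac a\alpha-a+\alpha\le C\ln(2M)\,\frac{(a-\alpha)^2}{a+\alpha}.$$
To check this inequality, bound its left side by $(a-\alpha)^2/\alpha$ when $a\le3\alpha$, and by $a\ln M$ otherwise. ∎

### C.2 Proof of Lemma 5

Fix $D\ge1$. Discard all terms after the first step at which the joint Euclidean norm of $(X,Y)$ exceeds $D$. By Doob's inequality, this changes anything with probability $O(D^{-2})$.

Put $\delta=d^{-1/8}$. Place a checkpoint at the start, and another whenever $(X,Y)$ is farther than $\delta$ from its value at the previous checkpoint. Martingale increments are orthogonal, so the expected number of checkpoints is $O(\delta^{-2})$.

Replace $(X_{t-1},Y_{t-1})$ by its value $(X,Y)$ at the latest checkpoint no later than $t-1$. This changes the $t$-th term by at most $2D\delta\|\Delta^i_t\|_F$.

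After a checkpoint, the replaced terms are increments of the martingale $\mathbf E[XA_iY\mid\text{board}]$. Their expected sum of squares is at most the conditional variance of $XA_iY$ at the checkpoint. Cleanliness, applied to each row of $X$, bounds this variance by $4d^{-1/2}\|X\|_F^2\|Y\|^2$. If the protocol has halted, these terms are zero.

By (11), the expected sum of squares of the retained terms is therefore
$$O(D^2\delta^2+D^4d^{-1/2}\delta^{-2})=o(1).$$
These terms are martingale differences, so Doob's inequality controls their partial sums. Finally let $D\to\infty$. ∎

### C.3 Proof of Lemma 6

(a) Both quantities start at zero. Only one machine moves in each step, so the two factors of each product never move together.

The first quantity is identically zero if $v$ is empty. If $v=jv''$, its increment is $\bar A_i(t-1)\Delta^j_tZ_{v''}(t-1)$.

The increment of the second quantity is $Z_{v'}(t-1)^\top\Delta^i_tZ_v(t-1)$, plus a term of the same form for the first letter of $v'$, if there is one. Lemma 5 applies in all cases.

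(b) Write $v=j_n\cdots j_1$, and fix $\delta>0$. Continue the protocol after step $\tau$ as follows. Set $b_0=b$. For $l=1,\dots,n$, machine $j_l$ writes a point $b_l$ of a $\delta$-net of the unit ball with $\|b_l-A_{j_l}b_{l-1}\|\le\delta$.

This takes $O(d)$ more bits. With the same cleaning rule, (11), Lemma 5 and part (a) all apply to the continued protocol. Let $\tau'$ be its last step.

Unless the protocol has halted, we have $\|b_n-A_vb\|\le n\delta$. Taking conditional means also gives $\|b_l-\bar A_{j_l}(\tau')b_{l-1}\|\le\delta$. By part (a), $\|Z_v(\tau')-A_vb\|$ is at most $2n\delta$ plus a negligible term.

The vector $x$ is known at step $\tau$. Lemma 5 on $[\tau,\tau']$, with $X=x^\top$, shows that $\langle x,Z_v(\tau')-Z_v(\tau)\rangle$ is negligible. The quantity in (b) does not depend on $\delta$, so we may let $\delta\to0$. ∎

### C.4 Proof of Lemma 7

**An information clock.** For $i=i_t$, put
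$$S_t=\bar P_i(t)^{1/2},\qquad S_t^-=\bar P_i(t-1)^{1/2},\qquad V_t=S_t-S^-_t,\qquad \chi_t=\|V_t\|_F^2 .$$
The matrices $\bar P_i(t)$ are positive definite, since $P_iz\ne0$ almost surely for each fixed $z\ne0$.

For positive scalars, $a\ln\frac a{a'}-a+a'\ge(\sqrt a-\sqrt{a'})^2$. Expanding in the two eigenbases, and using that the traces are equal, gives
$$\chi_t\le\mathrm{tr}\,\bar P_i(t)\big(\ln\bar P_i(t)-\ln\bar P_i(t-1)\big).$$
By the martingale property, the right side telescopes in expectation. Lemma 4 then gives
$$\mathbf E\sum_t\chi_t\le C\ln(2M)\,(\tau+d)/d.\tag{12}$$

**One step of the chain.** Let $Z_{n,i}$ be the sum of $Z_v$ over words of length $n$ that start with $i$, and let $Z_{0,i}=0$. Fix $n\ge1$. For $i=i_t$ write
$$z=Z_{n-1}(t-1)-Z_{n-1,i}(t-1),\qquad e=(\bar P_i(t)-\bar P_i(t-1))z .$$
In step $t$, both $Z_n$ and $Z_{n,i}$ move by $\Delta^i_tz=-\frac Mqe$. We have the identity
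$$e=V_tS_tz+\sqrt\alpha\,V_tz+(S_t^--\sqrt\alpha I)V_tz .$$
We also have
$$\|S_tz\|^2\le\alpha\|z\|^2+|z^\top\bar A_i(t)z|,\qquad\|(S^-_t-\sqrt\alpha I)e\|\le\alpha^{-1/2}\|\bar A_i(t-1)\Delta^i_tz\| .$$
Take the inner product of the identity with $e$, and apply Young's inequality to the first two terms. This gives
$$\|e\|^2\le4\alpha \chi_t\|z\|^2+2\chi_t|z^\top\bar A_i(t)z|+2\sqrt{\chi_t/\alpha}\;\|z\|\,\|\bar A_i(t-1)\Delta^i_tz\|.\tag{13}$$

By Lemma 6(a), $z^\top\bar A_i(t-1)z$ is negligible. By Lemma 5, so are $z^\top\Delta^i_tz$ and $\sum_t\|\bar A_i(t-1)\Delta^i_tz\|^2$. Together with (11), (12) and Cauchy–Schwarz, this shows that the last two terms of (13) have a negligible sum over $t$.

**Summing over the chain.** Let $\Psi_t$ be the martingale that stacks all vectors $2^nZ_n(t)$ and $2^nZ_{n,i}(t)$ with $0\le n\le2m$. Then $\|\Psi_0\|=1$. Define
$$r_t=\big(\|\Psi_t-\Psi_{t-1}\|^2-256\,\alpha \chi_t\|\Psi_{t-1}\|^2\big)_+ .$$
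By (13), $\sum_tr_t$ is negligible. It is at most the quadratic variation of $\Psi$, which is bounded in $L^2$ by (11). Hence $\mathbf E\sum_tr_t=o(1)$.

Let $\mathbf E_{t-1}$ denote expectation given the board after step $t-1$, and put $\bar\chi_t=\mathbf E_{t-1}\chi_t$. Then
$$\mathbf E_{t-1}\|\Psi_t\|^2\le(1+256\,\alpha\bar\chi_t)\|\Psi_{t-1}\|^2+\mathbf E_{t-1}r_t .$$
It follows that
$$\mathbf E\Big[e^{-256\alpha\sum_t\bar\chi_t}\|\Psi_\tau\|^2\Big]\le1+o(1).$$
Apply Markov's inequality to this bound and to (12). Since $\alpha\ln(2M)\le C$, the lemma follows. ∎
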